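# A Short Convergence Proof for Private Variance-Reduced Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Liang, Tong, Ding, Pan and Bi says that their private sparse learning method, DP-SCSG-HT, converges linearly up to an error floor. We give a short proof of this convergence from one inequality for hard thresholding and one scalar recursion. It yields their contraction factor on their whole parameter range and treats random and fixed epoch lengths together. The statement needs two repairs, and we prove that both are necessary. The individual losses must be smooth, as the original argument tacitly assumes. The printed noise floor must also be enlarged by a logarithm of the dimension and, for long epochs, by the squared condition number. Without injected noise, we recover the printed inequality exactly.

*Keywords:* Sparse learning, hard thresholding, variance reduction, differential privacy

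## 1. Introduction

Fitting a model with few nonzero parameters leads to the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad\|x\|_0\le k. \tag{1}$$

For sensitive data, Liang et al. [7] proposed two hard thresholding methods that add Gaussian noise to stochastic gradients, DP-SGD-HT and DP-SCSG-HT. The result they call their main theorem, Theorem 5.3, concerns the second.

To state it, let $x^*$ solve (1), with $k^*=\|x^*\|_0<k$. Let $\rho$ and $L$ be the restricted strong convexity and smoothness constants, and let $\kappa=L/\rho$. The method uses batch sizes $B\ge b$ and noise variances $\sigma_1^2=160\sigma^2$ and $\sigma_2^2=40\sigma^2$. Its stepsize is $\eta=1/(32\kappa L)$, as one sees by comparing Eqs. (7) and (12) of [7]. Put

$$m=\frac Bb,\qquad \beta=\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad \theta_2=1-\Big(\frac{64\kappa^2}{(1+\beta)m}+\frac{13}8\Big)^{-1},\qquad \gamma=\frac{1/m-\beta}{1+\beta}+\frac{14\kappa-1}{512\kappa^3}.$$

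With $\sigma_0^2$ bounding the variance of a stochastic gradient, the theorem assumes

$$\beta\le\min\Big\{\frac1m,\frac1{64\kappa^2-1}\Big\},\qquad \mathbb I(B<n)\,\sigma_0^2\le kB\sigma^2, \tag{2}$$

and asserts that after $j$ epochs

$$E\|\tilde x^{(j)}-x^*\|^2\le\theta_2^{\,j}\|\tilde x^{(0)}-x^*\|^2+\frac{8\|\pi_{\tilde{\mathcal I}}\nabla f(x^*)\|^2+7k\sigma^2}{1024(1-\theta_2)\gamma L^2\kappa^2}. \tag{3}$$

Here $\pi_{\tilde{\mathcal I}}$ keeps the support of $x^*$ and the $2k$ largest entries of $\nabla f(x^*)$.

**We do not prove (3) with its printed noise floor, because that floor is incorrect.** Read literally, the theorem is vacuous, since two of its assumptions contradict each other (Remark 3.2). Once the one that its convergence argument never uses is removed, (3) fails for a quadratic loss (Section 6). We therefore prove the theorem with the same algorithm, stepsize and rate, and with a corrected floor.

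Our contributions are the following.

- We give a proof consisting of Lemma 3.1 and the three steps in Section 5.1. Table 1 shows what it removes.
- The proof covers both choices of epoch length and any sparse target $x^*$. It does not need the condition $\beta\le b/B$.
- The corrected floor is $O(k\sigma^2\log(2d/k)/\rho^2)$. We show that this order is attained as $d\to\infty$.

*Table 1: The steps of the two proofs. Equation numbers in the middle column refer to [7].*

| Step | Proof in [7] | This paper |
|---|---|---|
| Thresholding | Expansion bound imported from [6] | Lemma 3.1, proved here |
| Snapshot error | Separate estimate (8), involving the iterate | Merged with the snapshot noise and $\nabla f(x^*)$ |
| Second moment | Eight-term estimate (9), with objective values | One use of Cauchy–Schwarz |
| From steps to epochs | Telescoping identity for the geometric law (11) | A bound valid at every step, then averaged |
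| From objective values to distances | Required | Not needed |

Section 2 reviews earlier work and Section 3 collects the tools. Sections 4 and 5 treat the two algorithms and are independent of each other. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Related work

### 2.1. Differential privacy

Wang and Gu [13] and Cai, Wang and Zhang [2] analyzed private hard thresholding with full gradients. Their error bounds depend logarithmically on the dimension, as our corrected floor does. In this paper, privacy only determines the noise variances. We neither use nor reprove the privacy theorems of [7].

### 2.2. Optimization methods

Variance-reduced hard thresholding is due to Li et al. [6] and Shen and Li [11]; see [14] for a zeroth-order version. These analyses track objective values and use full-batch snapshots. The analysis in [6] permits a larger stepsize and a smaller $k$ than the regime of [7] studied here. Batch snapshots with geometric epoch lengths come from Lei and Jordan [5], and were combined with thresholding in [8].

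Our proof combines two known ideas.

The first is the relative concavity bound of Liu and Barber [9]. De Vazelhes, Yuan and Gu [4] recast it as a three-point lemma and used it to simplify proofs for methods without snapshots. Lemma 3.1 is a variant of their lemma, and we claim no novelty for it. Controlling a data-dependent support by a top-$k$ norm is also standard; see, for example, [3].

The second is to analyze variance reduction through distances alone, with a stepsize of order $\rho/L^2$. Balamurugan and Bach [1] did this for monotone operators, and Tan et al. [12] for convex minimization. The stepsize of [7] has exactly this order. We observe that the resulting recursion has enough slack to absorb both the thresholding and the noisy snapshot, and still give the rate $\theta_2$.

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The map $\pi_S$ sets the coordinates outside $S$ to zero. The map $\mathcal H_k$ keeps $k$ entries of largest magnitude, with ties broken by a fixed rule. The quantity

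$$\|v\|_{(k)}:=\|\mathcal H_k(v)\|=\max_{|S|\le k}\|\pi_Sv\|$$

is a norm. Splitting an index set in two gives

$$\|\pi_Jv\|^2\le2\|v\|_{(k)}^2\qquad\text{whenever }|J|\le2k. \tag{4}$$

For $g\sim N(0,\mathbf I_d)$, let $G=E\|g\|_{(k)}^2$. Then

$$k\le G\le4k\log(2d/k).$$

The lower bound is immediate. For the upper bound, Jensen's inequality gives $e^{G/(4k)}\le\frac1k\sum_{i=1}^dEe^{g_i^2/4}=\sqrt2\,d/k$.

For a batch $I$, let $f_I=|I|^{-1}\sum_{z\in I}f_z$. Batches are uniform subsets of the stated size, all random draws are independent, and initial points are $k$-sparse.

### 3.1. Hard thresholding

**Lemma 3.1.** *Let $\|x\|_0\le k$, $\|x^*\|_0=k^*<k$ and $\mu=\sqrt{k^*/k}$. For every $v\in\mathbb R^d$, the point $x^+=\mathcal H_k(x-\eta v)$ satisfies*

$$(1-\mu)\|x^+-x^*\|^2\le\|x-x^*\|^2-2\eta\langle v,x-x^*\rangle+2\eta^2\|v\|_{(k)}^2 .$$

*Proof.* Put $y=x-\eta v$ and let $S$ be the set of $k$ kept indices. Let $T=\operatorname{supp}(x^*)\setminus S$ and $T'=S\setminus\operatorname{supp}(x^*)$. With $r=|S\cap\operatorname{supp}(x^*)|$, we have $|T|/|T'|=(k^*-r)/(k-r)\le\mu^2$. No entry of $y$ on $T$ is larger in magnitude than an entry on $T'$, so $\|\pi_Ty\|\le\mu\|\pi_{T'}y\|$. Hence

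$$2\langle y-x^+,x^*\rangle=2\langle\pi_Ty,\pi_Tx^*\rangle\le\mu\big(\|\pi_{T'}y\|^2+\|\pi_Tx^*\|^2\big)\le\mu\|x^+-x^*\|^2 .$$

Subtracting this from $\|x^+-x^*\|^2$ gives

$$(1-\mu)\|x^+-x^*\|^2\le\|x^+\|^2-2\langle y,x^*\rangle+\|x^*\|^2 .$$

For $J=S\cup\operatorname{supp}(x)$, we have $\|x^+\|^2\le\|\pi_Jy\|^2=\|x\|^2-2\eta\langle v,x\rangle+\eta^2\|\pi_Jv\|^2$. Substitute this bound and apply (4). □

The selected support does not appear in the conclusion, so we may take expectations without tracking how it depends on the noise.

### 3.2. Assumptions

The $f_z$ are differentiable. The first three assumptions are those of [7], which leaves the sparsity level $s$ unspecified. We take the usual value $s=2k+k^*$.

**Assumption 1.** *Every $f_z$ is $l$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *For all $x$, $\frac1n\sum_z\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma_0^2$.*

**Assumption 3.** *There are constants $0<\rho\le L$ such that, whenever $\|x-y\|_0\le s$,*

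$$\tfrac\rho2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$

**Assumption 4.** *For all $k$-sparse $x$, $\frac1n\sum_z\|\nabla f_z(x)-\nabla f_z(x^*)\|_{(k)}^2\le L^2\|x-x^*\|^2$.*

**Remark 3.2.** Along a coordinate axis, Assumption 3 forces quadratic growth, while Assumption 1 allows only linear growth. No function satisfies both. Assumption 1 serves only to calibrate the privacy noise in [7], and we never use it.

**Remark 3.3.** Assumption 4 holds if every $f_z$ has an $L$-Lipschitz gradient when restricted to any $s$ coordinates. To see this, use the supports of $x$ and $x^*$ together with the $k$ coordinates attaining the norm. In particular, it holds if these restrictions are convex and $L$-smooth [10, Theorem 2.1.5].

Smoothness of the individual losses is an explicit hypothesis in [6, 14]. It is missing from the statement in [7] but is used in Eq. (9) there. Section 6.2 shows that it cannot be omitted.

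We record two elementary facts. First, under Assumption 2, a random batch $I$ satisfies

$$E\|\nabla f_I(x)-\nabla f(x)\|^2\le\mathbb I(|I|<n)\,\sigma_0^2/|I|. \tag{5}$$

Indeed, the centered gradients sum to zero, so the cross terms in the expanded square have nonpositive mean.

Second, if $x^*$ solves (1) and $k^*<k$, then $\nabla f(x^*)=0$, because changing any one coordinate keeps $x^*$ feasible. Thus the gradient term in (3) is zero.

## 4. The DP-SGD-HT

This method iterates $x_{t+1}=\mathcal H_k(x_t-\eta v_t)$, where $v_t=\nabla f_{I_t}(x_t)+u_t$, $|I_t|=b_t$ and $u_t\sim N(0,\sigma^2\mathbf I)$. The next result is Theorem 4.2 of [7], with $2G$ in place of $k$ in the noise term.

**Theorem 4.1.** *Let $x^*$ solve (1) with $k^*<k$, and let Assumptions 2 and 3 hold. Suppose that $\eta=1/(6L)$, $\sigma_0^2\le kb_t\sigma^2$ and $\theta_1:=(1+\beta)(1-\frac1{12\kappa})<1$. Then*

$$E\|x_t-x^*\|^2\le\theta_1^t\|x_0-x^*\|^2+\frac{1+\beta}{1-\theta_1}\cdot\frac{G\sigma^2}{3L^2}.$$

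*Proof.* Condition on $x_t$ and put $\phi=f(x_t)-f(x^*)$. The point $y=x_t-\mathcal H_k(\nabla f(x_t))/L$ is $2k$-sparse. Since $\nabla f(x^*)=0$, Assumption 3 gives

$$f(x^*)\le f(y)\le f(x_t)-\|\nabla f(x_t)\|_{(k)}^2/(2L).$$

With (5), this yields $E\|v_t\|_{(k)}^2\le3(2L\phi+k\sigma^2+G\sigma^2)\le6L\phi+6G\sigma^2$. Also, $E\langle v_t,x_t-x^*\rangle\ge\phi+\frac\rho2\|x_t-x^*\|^2$. In Lemma 3.1 the terms in $\phi$ cancel, leaving

$$(1-\mu)E\|x_{t+1}-x^*\|^2\le\Big(1-\frac1{6\kappa}\Big)\|x_t-x^*\|^2+\frac{G\sigma^2}{3L^2}.$$

As $\mu\le\beta/2\le1/2$, we have $(1-\mu)^{-1}\le1+\beta$. Iterating finishes the proof. □

The quantity $G$ cannot be avoided. For $f_z=\frac12\|x\|^2$ and $x_0=0$, the first step has mean squared error exactly $\eta^2G\sigma^2$.

## 5. The DP-SCSG-HT

**Algorithm 1** (one epoch of DP-SCSG-HT [7], from $\tilde x^{(j)}$ to $\tilde x^{(j+1)}$).

1. Set $x_0=\tilde x^{(j)}$. Draw a batch $I$ of size $B$ and $u\sim N(0,\sigma_1^2\mathbf I)$.
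2. Choose the epoch length $N$.
   - *Option I:* $P(N=t)=\frac1{m+1}\big(\frac m{m+1}\big)^t$ for $t\ge0$.
   - *Option II:* $N=m$, assumed to be an integer.
3. For $t=0,\dots,N-1$, draw a batch $I_t$ of size $b$ and $u_t\sim N(0,\sigma_2^2\mathbf I)$, and set
$$v_t=\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x_0)+\nabla f_I(x_0)+u+u_t,\qquad x_{t+1}=\mathcal H_k(x_t-\eta v_t).$$
4. Return $\tilde x^{(j+1)}=x_N$.

Under either option,

$$E\lambda^N\le\frac1{1+m(1-\lambda)}\qquad(0<\lambda<1). \tag{6}$$

For Option I, summing the geometric series gives equality. For Option II, use $\lambda^m\le e^{-m(1-\lambda)}$.

### 5.1. Convergence Guarantee of the DP-SCSG-HT

**Theorem 5.1.** *Let $x^*$ be any vector with $k^*$ nonzero entries, and let Assumptions 2–4 hold. Suppose that $\eta=1/(32\kappa L)$ and $\sqrt{k^*/k}\le1/(64\kappa^2)$. For arbitrary $\sigma_1,\sigma_2\ge0$, define*

$$W=3\Big(\|\nabla f(x^*)\|_{(k)}^2+\frac{\mathbb I(B<n)\sigma_0^2}B+G\sigma_1^2\Big),\qquad U=G\sigma_2^2,\qquad F=\frac{16W}{\rho^2}+\frac{3U}{L^2}.$$

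*Then, under either option and for all $j\ge0$,*

$$E\|\tilde x^{(j)}-x^*\|^2\le\theta_2^{\,j}\|\tilde x^{(0)}-x^*\|^2+F .$$

*Proof.* Put $h=1/(64\kappa^2)$, so that $\eta\rho=2h$, $\eta^2L^2=h/16$ and $\mu\le h$. Fix an epoch and let its inner iteration run for all $t\ge0$. This sequence is independent of $N$. Write $D_t=E\|x_t-x^*\|^2$.

**1) The direction.** Let $\Delta(x)=\nabla f(x)-\nabla f(x^*)$ and $\Delta_t(x)=\nabla f_{I_t}(x)-\nabla f_{I_t}(x^*)$. Then

$$v_t=\Delta_t(x_t)-\Delta_t(x_0)+\Delta(x_0)+w+u_t,\qquad w:=\nabla f(x^*)+\big(\nabla f_I(x_0)-\nabla f(x_0)\big)+u .$$

The mean squared $\|\cdot\|_{(k)}$-norms of the five terms are at most $L^2D_t$, $L^2D_0$, $L^2D_0$, $W$ and $U$. The first three bounds follow from Assumption 4 and Jensen's inequality, and the fourth from (5). Cauchy–Schwarz with the weights $\frac14+\frac13+\frac13+\frac1{24}+\frac1{24}=1$ gives

$$E\|v_t\|_{(k)}^2\le4L^2D_t+6L^2D_0+24(W+U). \tag{7}$$

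Given everything drawn before $I_t$ and $u_t$, the mean of $v_t$ is $\Delta(x_t)+w$. Adding the lower bounds of Assumption 3 for $(x_t,x^*)$ and $(x^*,x_t)$ gives $\langle\Delta(x_t),x_t-x^*\rangle\ge\rho\|x_t-x^*\|^2$. Since $x_t-x^*$ is $2k$-sparse, (4) and Cauchy–Schwarz yield

$$E\langle v_t,x_t-x^*\rangle\ge\rho D_t-\sqrt{2WD_t}\ge\tfrac78\rho D_t-4W/\rho . \tag{8}$$

**2) The recursion.** Insert (7) and (8) into Lemma 3.1. The constant terms add up to $16hW/\rho^2+3h(W+U)/L^2$, which is at most $\frac54hF$ because $\rho\le L$. Thus

$$(1-h)D_{t+1}\le(1-3h)D_t+\tfrac34hD_0+\tfrac54hF .$$

With $\lambda=(1-3h)/(1-h)$, this reads $D_{t+1}\le\lambda D_t+(1-\lambda)\big(\frac38D_0+\frac58F\big)$. By induction,

$$D_t-F\le\big(\tfrac38+\tfrac58\lambda^t\big)(D_0-F)\qquad\text{for all }t\ge0. \tag{9}$$

**3) The epochs.** Averaging (9) over $t=N$ gives

$$E\|\tilde x^{(j+1)}-x^*\|^2-F\le\theta\,\big(E\|\tilde x^{(j)}-x^*\|^2-F\big),\qquad\theta:=\tfrac38+\tfrac58E\lambda^N .$$

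Iterating proves the claim with $\theta$ in place of $\theta_2$. Finally, $1-\lambda\ge2h$, and $\beta=2\mu/\sqrt{1-\mu^2}\le1/16$. So (6) gives

$$1-\theta\ge\frac58\cdot\frac{2hm}{1+2hm}=\Big(\frac4{5hm}+\frac85\Big)^{-1}\ge\Big(\frac1{(1+\beta)hm}+\frac{13}8\Big)^{-1}=1-\theta_2 .\qquad\square$$

**Corollary 5.1.1** (Theorem 5.3 of [7], corrected). *Let $x^*$ solve (1), and let Assumptions 2–4 and conditions (2) hold. With $\eta=1/(32\kappa L)$, $\sigma_1^2=160\sigma^2$ and $\sigma_2^2=40\sigma^2$,*

$$E\|\tilde x^{(j)}-x^*\|^2\le\theta_2^{\,j}\|\tilde x^{(0)}-x^*\|^2+7848\,\frac{G\sigma^2}{\rho^2}. \tag{10}$$

*For $\sigma=0$, this is exactly (3).*

*Proof.* By (2), $\sqrt{k^*/k}\le\beta/2\le1/(64\kappa^2)$. Since $\nabla f(x^*)=0$ and $k\le G$, we have $W\le483G\sigma^2$. Also $U=40G\sigma^2$. Apply Theorem 5.1. □

**Remark 5.2.** Under (2), $\beta/(1+\beta)\le\min\{h,\,1/((1+\beta)m)\}$, which gives $\frac{13}{21}h\le(1-\theta_2)\gamma\le\frac{14}{13}h$. The floor in (3) is therefore of order $k\sigma^2/L^2$. The floor in (10) is larger by a factor $O(\kappa^2\log(2d/k))$.

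Section 6.1 shows that the logarithm is always needed, and that $\kappa^2$ is needed once $m\ge32\kappa^2$. For shorter epochs, Appendix A lowers $\kappa^2$ to $\min\{\kappa,m\}^2$. We do not claim that this is optimal for intermediate $m$.

**Remark 5.3.** Without Assumption 4, Theorem 5.1 still holds with $U=2G\sigma_2^2+8\sigma_0^2/b$. Write $v_t=\Delta(x_t)+w+(u_t+\zeta_t)$. Here $\zeta_t$ has conditional mean zero, and $E\|\zeta_t\|^2\le4\sigma_0^2/b$ by (5). Remark 3.3, applied to $f$ itself, gives $\|\Delta(x_t)\|_{(k)}\le L\|x_t-x^*\|$. Hence (7) and (8) remain valid.

### 5.2. The Utility Bound of the DP-SCSG-HT

For $\mathcal J$ epochs and privacy parameters $(\epsilon,\delta)$, the noise level prescribed in [7] is $\sigma^2=2Cml^2\alpha\mathcal J/(n^2\epsilon)$, where $\alpha=1+2\log(2/\delta)/\epsilon$. We treat $C$ and $l$ as given numbers.

**Corollary 5.1.2.** *In the setting of Corollary 5.1.1, use this noise level. Suppose that $\epsilon\le\log(2/\delta)$ and $R:=n^2\epsilon^2/\log(2/\delta)>1$. Then $\mathcal J=\lceil(\log R)/(1-\theta_2)\rceil$ gives*

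$$E\|\tilde x^{(\mathcal J)}-x^*\|^2\le\frac{\|\tilde x^{(0)}-x^*\|^2}R+O\Big(\frac{Cml^2k\log(2d/k)}{\rho^2}\cdot\frac{\mathcal J}R\Big).$$

*Proof.* In (10), use $\theta_2^{\mathcal J}\le1/R$ and $\sigma^2\le6Cml^2\mathcal J/R$. □

The dependence on $n$, $\epsilon$ and $\delta$ claimed in [7] thus survives the correction.

## 6. Counterexamples

This section justifies the two repairs. The proofs above do not depend on it.

### 6.1. The Noise Floor

The argument in [7] overlooks two dependencies. The selected support depends on the noise, which costs a logarithm. The inner iterates depend on the snapshot error, so their inner product with it need not have mean zero. This costs $\kappa^2$. One example shows both effects.

**Proposition 6.1.** *Fix $k$, $\rho\le L$, $m$, $\sigma>0$ and a vector $x^*$ with $k^*<k$, padded with zeros as $d$ grows. Let $f_z(x)=\frac\rho2\|x-x^*\|^2$ for all $z$, so that Assumptions 2–4 hold with $\sigma_0=0$. Run Algorithm 1 from $0$, with $\eta,\sigma_1,\sigma_2$ as in Corollary 5.1.1. Under either option,*

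$$\liminf_{d\to\infty}\frac{E\|\tilde x^{(1)}-x^*\|^2}{\log d}\ge\frac{3k\sigma^2}{\rho^2}\Big(\frac m{m+32\kappa^2}\Big)^2 .$$

*Proof.* With $a=\eta\rho=1/(32\kappa^2)$, the iteration is

$$x_{t+1}=\mathcal H_k\big((1-a)x_t+ay_t\big),\qquad y_t=x^*-(u+u_t)/\rho .$$

Condition on $N\ge1$ taking a fixed value, and put $\tau=(\sigma_2/\rho)\sqrt{2\log d}$. Outside $\operatorname{supp}(x^*)$, the entries of $y_t$ are independent centered Gaussians with standard deviation $\sqrt5\,\sigma_2/\rho$, and $\sqrt5>2.2$. We use the tail estimate $P(|g_1|>r)\sim\sqrt{2/\pi}\,e^{-r^2/2}/r$. It shows that, with probability tending to one, the following hold for all $t<N$:

- $\|u_t\|_\infty/\rho\le\tau$;
- at least $2k$ entries of $y_t$ exceed $2.2\tau$ in magnitude.

Work on this event. At least $k$ of those entries lie outside $\operatorname{supp}(x_t)$. So an index $i$ can enter the support at step $t$ only if $|y_{t,i}|\ge2.2\tau$. Since $\|y_r-y_t\|_\infty\le2\tau$, all the numbers $y_{r,i}$ with $r<N$ then have one sign and magnitude at least $0.2\tau$. The $i$-th entry of the iterate keeps that sign while it stays in the support.

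Consequently, the $k$-th largest magnitude $M_t$ in $x_t$ satisfies $M_{t+1}\ge(1-a)M_t+0.2a\tau$. Hence

$$\|x_N\|^2\ge k(0.2\tau)^2\big(1-(1-a)^N\big)^2=\frac{3.2\,k\sigma^2\log d}{\rho^2}\big(1-(1-a)^N\big)^2 .$$

Now average over $N$ using Fatou's lemma, noting that $\|x^*\|$ is fixed. By Jensen's inequality and (6), $E\big(1-(1-a)^N\big)^2\ge\big(am/(1+am)\big)^2$, which gives the claim. □

The right side of (3) does not depend on $d$. So (3) fails in high dimension for every admissible choice of parameters with $\sigma>0$.

Conditions (2) allow $32\kappa^2\le m\le1/\beta$. In that range, the lower bound matches (10) up to an absolute constant as $d\to\infty$.

To make $L$ the exact smoothness constant, give one coordinate outside $\operatorname{supp}(x^*)$ curvature $L$. With probability tending to one it is never selected, so the conclusion is unchanged.

### 6.2. Smoothness of the Individual Losses

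Take $n=B=2$, $b=1$, $\sigma=0$ and $f_{1,2}(x)=\frac{1\pm M}2\|x\|^2$. Then $f=\frac12\|x\|^2$ and $x^*=0$. Conditions (2) hold, and Assumption 3 holds with $\rho=L=1$. No variance bound is required in [7] when $B=n$.

From a $k$-sparse $x_0\ne0$, we get $x_1=(1-\eta)x_0$ and $x_2=\big((1-\eta)^2\pm M\eta^2\big)x_0$, with equally likely signs. Therefore

$$E\|\tilde x^{(1)}\|^2\ge P(N=2)\,M^2\eta^4\|x_0\|^2 .$$

This is unbounded in $M$, while $f$ stays the same. No hypothesis on $f$ alone can therefore give (3) or (10).

## 7. Conclusions

The linear convergence of DP-SCSG-HT follows from one thresholding inequality and one recursion for the mean squared distance. The argument gives the rate $\theta_2$ of [7] for both choices of epoch length, with no upper bound on $B/b$. The original statement requires smooth individual losses and a larger noise floor. Among floors that are uniform in the epoch length, ours has the right order in high dimension.

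## Appendix A. Short epochs

This refinement is not needed for Theorem 5.1. It shows that, for bounded $B/b$, the printed floor is correct up to the logarithm and a constant. All implied constants below are absolute.

**Proposition A.1.** *In Corollary 5.1.1, the floor may be replaced by $O\big(\min\{\kappa,m\}^2\,G\sigma^2/L^2\big)$.*

*Proof.* By (10), we may assume $1\le m\le\kappa$. Keep the notation of Section 5.1, and put $Q=(W+U)/L^2=O(G\sigma^2/L^2)$. Since $hF\le Q$, (9) gives $D_t\le D_0+2tQ$. Then (7) gives $E\|v_t\|_{(k)}^2=O\big(L^2(D_0+(t+1)Q)\big)$.

The point $x_{t+1}$ is at least as close to $x_t-\eta v_t$ as $x_t$ is. Expanding this inequality and using (4) gives $\|x_{t+1}-x_t\|\le2\sqrt2\,\eta\|v_t\|_{(k)}$. Therefore

$$E\|x_t-x_0\|^2=O\big(ht^2(D_0+tQ)\big).$$

Because $\nabla f(x^*)=0$, we have $E[w\mid x_0]=0$. Hence

$$2\eta\,\big|E\langle w,x_t-x^*\rangle\big|=2\eta\,\big|E\langle w,x_t-x_0\rangle\big|=O\Big(ht\sqrt{Q(D_0+tQ)}\Big)\le\frac{hD_0}{52}+O(ht^2Q).$$

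Using this estimate for the term in $w$ in (8), the recursion becomes

$$(1-h)D_{t+1}\le(1-3h)D_t+\tfrac{10}{13}hD_0+O\big(h(t+1)^2Q\big).$$

It follows that $D_t\le\big(\frac5{13}+\frac8{13}\lambda^t\big)D_0+O(ht^3Q)$.

Average over $t=N$. By (6) and $\beta\le1/16$, the coefficient of $D_0$ is at most $1-\big(\frac{13}{16hm}+\frac{13}8\big)^{-1}\le\theta_2$. Since $EN^3=O(m^3)$, the additive term is $O(hm^3Q)$. Finally, $hm\le1$ gives $1-\theta_2=\Omega(hm)$, so summing over the epochs yields the floor $O(m^2Q)$. □
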